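# Exactness under Stochastic Rounding: Unbiased Rational Functions and Determinantal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding (SR) makes sums, inner products and Horner's rule exact in expectation. We study how far such exactness extends. We assume binary arithmetic, exact rounding probabilities and an unbounded exponent range, and we consider algorithms all of whose runs terminate.

First, we classify the rational functions over $\mathbb Q$ that can be computed without bias on a compact box of $p$-bit inputs avoiding poles and zero coordinates. A number of guard bits independent of $p$ suffices if and only if the denominator is a product of linear factors over $\mathbb Q$. The lower bound allows arbitrary branching and bit manipulation. On every such box of $n\times n$ linear systems, an unbiased solver needs precision $np+O(1)$.

Second, we show that a sampler can have exactly the right law even though the probabilities it evaluates fail this criterion. Consider a determinantal point process on $n$ points with kernel $K$ and gap $\eta=\frac12-\|K-\frac12I\|_2$, and let $u=2^{1-p}$. Under SR, a version of the LU sampler has total variation error at most $2n\exp(-\eta^2/(6nu^2))$ if $\eta\ge8\sqrt n\,u$. The error is zero if $\eta\ge8n^{3/2}u$. Under round to nearest, it can be $\Omega(\min(1,\sqrt n\,u))$ with a constant gap.

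**Keywords.** Stochastic rounding, Floating-point arithmetic, Bias, Linear systems, Martingales, Determinantal point processes.

## I. INTRODUCTION

A stochastically rounded operation returns the exact result on average. This is one reason why SR has entered low-precision hardware and software [6]. The property survives in some complete algorithms:

- sums [2];
- inner products, matrix products and triangular systems [3];
- Horner's rule [1];
- sum-product computations in which no two factors share a rounding error [4];
- ReLU networks, under a condition on their parameters and input [5].

El Arar, Sohier, de Oliveira Castro and Petit [1] show that the property depends on the rounding mode. They also find that the martingale behind Horner's rule becomes visible only after a change of variable, and they propose to look for such martingales in more complex algorithms. The main obstacle is division by a computed quantity, which creates a bias [3]. Two questions follow. Can this bias always be removed by choosing another algorithm? If it cannot, can an algorithm that divides by computed quantities still be exact?

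Section II sets up the model. Section III answers the first question for rational functions. The obstruction is arithmetic: the mean of a finite SR computation cannot have a large prime in its denominator. On a compact box without poles or zero coordinates, boundedly many guard bits suffice exactly when the denominator splits into linear factors over $\mathbb Q$ (Theorem 1). On the whole floating-point range, only Laurent polynomials remain (Theorem 2). An unbiased finite solver for $n\times n$ linear systems needs, up to an additive constant, $n$ times the precision of its data (Theorem 3).

The results of [1]–[5] give sufficient conditions on particular algorithms. To our knowledge, no necessary condition covering all SR algorithms was known. Our argument starts from the familiar fact that finitely many fair coins produce only dyadic probabilities [7]. Related classifications exist for Bernoulli factories [8] and for accurate polynomial evaluation in the $1+\delta$ model [9]. In those settings the algorithm cannot inspect the bits of its input, whereas here it can.

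Section IV answers the second question positively. We study the sampler of determinantal point processes by Gaussian elimination [13], [14]. Its probabilities are ratios of determinants, to which the negative result applies. Nevertheless, the conditional law of the output is a martingale. For kernels with a sufficient gap, the error in law is exponentially small in $\eta^2/(nu^2)$, and it vanishes beyond a finite precision (Theorem 5). The two other rounding modes compared in [1] do not have this property (Proposition 1).

## II. Background

### A. Floating-point arithmetic

A *dyadic* number has the form $m2^e$ with $m,e\in\mathbb Z$. For $p\ge2$, the $p$-bit floating-point numbers are
$$\mathcal F_p=\{m2^e:\ m,e\in\mathbb Z,\ |m|<2^p\},\qquad\text{and we put } u=2^{1-p}.$$
There is no overflow or underflow. A real $z\notin\mathcal F_p$ has two neighbours $\lfloor z\rfloor<z<\lceil z\rceil$ in $\mathcal F_p$. Their distance is a power of two and is at most $u|z|$. We write
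$$\theta(z)=\frac{z-\lfloor z\rfloor}{\lceil z\rceil-\lfloor z\rfloor}.$$
For a prime $\ell$, $\operatorname{val}_\ell(y)$ denotes the exponent of $\ell$ in the rational number $y$.

### B. Stochastic arithmetic

We use the terminology of [1]. *SR-nearness* rounds $z$ up with probability $\theta(z)$ and down otherwise. *SR-up-or-down* rounds up with probability $\frac12$. Both leave representable numbers unchanged and use fresh randomness at each operation. Unless stated otherwise, SR means SR-nearness, so that $\mathbb E[\mathrm{fl}(z)\mid\text{past}]=z$.

For the lower bounds we allow much more than ordinary programs.

**Definition 1.** A *finite SR algorithm of precision $q\ge2$* assigns to each input a finite binary tree. At each internal node, a number $z$ is rounded by SR to some binary format, and the outcome selects a child. The number $z$ is one of the following:

- any dyadic number;
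- a quotient $a/b$, with $a$ dyadic and $b\in\mathcal F_q\setminus\{0\}$;
- a square root $\sqrt a$, with $0\le a\in\mathcal F_q$.

Each leaf carries a dyadic output. The algorithm is *unbiased* for $f$ at $x$ if its mean output on input $x$ is $f(x)$.

The tree and its labels may depend on the input in any way. Hence deterministic steps are free, including comparisons, table look-ups, error-free transformations and multiword arithmetic. Nodes of the first kind include sums, products, fused operations, wide accumulators and fair coins. The definition therefore also covers SR-up-or-down and SR with a limited number of random bits. By König's lemma, the tree is finite as soon as every possible run terminates.

## III. Computing a rational function without bias

Let $f=P/Q$, where $P,Q\in\mathbb Z[x_1,\dots,x_r]$ are coprime over $\mathbb Q$. Let $D$ be the largest total degree of an irreducible factor of $Q$ over $\mathbb Q$, with $D=1$ if $Q$ is constant.

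A *box* $B$ is a product of compact intervals of positive length on which $x_1\cdots x_rQ(x)\neq0$. We denote by $q_{f,B}(p)$ the least precision of a finite SR algorithm that is unbiased for $f$ at every point of $B\cap\mathcal F_p^r$. In this section, implied constants may depend on $f$ and $B$, but not on $p$.

### A. The mean of a finite algorithm

Let $R_q$ be the ring generated by the numbers $1/m$ and $\sqrt m$, for integers $1\le m<2^q$.

**Lemma 1.** *The mean output of a finite SR algorithm of precision $q$ belongs to $R_q$. If a rational number belongs to $R_q$, every prime factor of its reduced denominator is smaller than $2^q$.*

*Proof.* The ring contains $\frac12$ and $\sqrt2$. It therefore contains all dyadic numbers and every $z$ allowed in Definition 1. Since $\lceil z\rceil-\lfloor z\rfloor$ is a power of two, it also contains $\theta(z)$ and $1-\theta(z)$. The mean is a finite sum of products of such probabilities and dyadic outputs.

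Every element of $R_q$ becomes an algebraic integer after multiplication by a power of $(2^q-1)!$. A rational algebraic integer is an integer, which proves the second claim. ∎

**Lemma 2.** *Let $\varphi=P_0/(hQ_0)$, where $P_0,Q_0,h\in\mathbb Z[t]$ and $h$ is coprime to $P_0$ over $\mathbb Q$. There is an integer $c_0\ne0$ with the following property. If $t$ is dyadic, $h(t)Q_0(t)\ne0$ and $\varphi(t)\in R_q$, then every prime $\ell$ with $\operatorname{val}_\ell h(t)>0$ divides $c_0$ or is smaller than $2^q$.*

*Proof.* Write $UP_0+Vh=c_0$ with $U,V\in\mathbb Z[t]$ and $c_0$ a nonzero even integer. Suppose that $\ell\nmid c_0$ and $\operatorname{val}_\ell h(t)>0$. Since $\ell$ is odd, integer polynomials have nonnegative valuation at $t$. The identity then forces $\operatorname{val}_\ell P_0(t)=0$, so $\operatorname{val}_\ell\varphi(t)<0$. Lemma 1 gives $\ell<2^q$. ∎

### B. Large prime factors

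We must find an input at which $Q$ has a large prime factor that $P$ does not cancel. We first reduce to one variable.

We use Hilbert's irreducibility theorem in the following form [11, Ch. 9]. If $F\in\mathbb Q[v_1,\dots,v_r,t]$ is irreducible in $\mathbb Q(v)[t]$ and $G\in\mathbb Q[v]$ is nonzero, then some $v\in\mathbb Z^r$ has $G(v)\ne0$ and $F(v,t)$ irreducible in $\mathbb Q[t]$.

**Lemma 3.** *Let $Q_1$ be an irreducible factor of $Q$ of degree $d$, and let $a\in\mathbb Q^r$ satisfy $Q(a)\ne0$. For some $v\in\mathbb Z^r$, the polynomial $Q_1(a+tv)$ is irreducible of degree $d$ in $\mathbb Q[t]$ and does not divide $P(a+tv)$.*

*Proof.* Treat $v$ as a vector of indeterminates. The substitution $x\mapsto a+tv$ is an isomorphism from $\mathbb Q[t,t^{-1}][x]$ onto $\mathbb Q[t,t^{-1}][v]$. In the latter ring, $F=Q_1(a+tv)$ is therefore irreducible and does not divide $P(a+tv)$.

Since $Q_1(a)\ne0$, $t$ does not divide $F$. Hence $F$ is irreducible in $\mathbb Q[v,t]$. Its degree in $t$ is $d$. By Gauss's lemma, $F$ is irreducible in $\mathbb Q(v)[t]$, and the remainder of $P(a+tv)$ modulo $F$ is nonzero there.

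Apply Hilbert's theorem, taking for $G$ the leading coefficient of $F$ times the numerator of a nonzero coefficient of this remainder. ∎

The next lemma adapts the argument of Chebyshev and Nagell [10] to dyadic points. Let $h\in\mathbb Z[t]$ be primitive and irreducible, and let $\rho(j)$ be its number of roots modulo $j$. We use two classical facts [10]. The values $\rho(\ell^k)$ are bounded over all prime powers, and
$$\sum_{\ell\le X}\frac{\rho(\ell)\ln\ell}{\ell}=\ln X+O(1).\tag{1}$$

**Lemma 4.** *Assume also that $h$ has degree $d\ge2$ and no zero in $[0,\varepsilon]$, where $\varepsilon>0$. There is $c>0$ such that, for every large power of two $N$, one of the integers*
$$H(m)=N^dh(m/N),\qquad 1\le m\le\varepsilon N,$$
*has a prime factor at least $cN\ln N$.*

*Proof.* Let $m$ run over the $M=\varepsilon N/2+O(1)$ odd integers in this range. Each $|H(m)|$ lies between two positive multiples of $N^d$, so
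$$\sum_m\ln|H(m)|=dM\ln N+O(N).\tag{2}$$
Let $X$ be the maximum of $N$ and of all prime factors of these integers. We now bound the same sum prime by prime.

If $h_d$ is the leading coefficient of $h$, then $H(m)\equiv h_dm^d\pmod N$. Thus $\operatorname{val}_2H(m)=\operatorname{val}_2h_d$ for large $N$, and the prime 2 contributes $O(N)$.

For odd $\ell$, the congruence $H(m)\equiv0\pmod{\ell^k}$ defines $\rho(\ell^k)$ residue classes. Each contains at most $M/\ell^k+1$ of our values of $m$. Only exponents $k=O(\ln N/\ln\ell)$ occur. Therefore
$$\sum_m\operatorname{val}_\ell H(m)\,\ln\ell\le M\frac{\rho(\ell)\ln\ell}{\ell}+O\Big(\frac{M\ln\ell}{\ell^2}\Big)+O(\ln N).$$
There are $O(X/\ln X)$ primes up to $X$. Summing over them and using (1) gives
$$\sum_m\ln|H(m)|\le M\ln X+O(X)=M\ln N+O(X).$$
Comparison with (2) yields $(d-1)M\ln N=O(X)$. For large $N$ this implies $X>N$, so $X$ is the required prime. ∎

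### C. The classification

**Theorem 1.** *For every rational function $f$ and every box $B$:*

*(a) $q_{f,B}(p)\le Dp+O(1)$. This is achieved by one fixed straight-line program, with all operations rounded by SR in that precision.*

*(b) If $D\ge2$, then $q_{f,B}(p)\ge p+\log_2p-O(1)$.*

*Consequently, $f$ can be computed without bias on $B$ with boundedly many guard bits if and only if $Q$ is a constant times a product of linear factors over $\mathbb Q$.*

*Proof.* Choose an integer $b$ such that $2^{-b}\le|x_i|<2^b$ on $B$.

(a) Write $Q=cQ_1\cdots Q_j$, where $c$ is an integer and the $Q_i$ are integer polynomials of degree at most $D$. The coordinates of an input are multiples of $2^{-p-b}$.

Evaluate each $Q_i$ by Horner's rule, one variable at a time. Every intermediate value is a multiple of $2^{-D(p+b)}$ and is bounded independently of $p$. These evaluations are thus exact in precision $Dp+O(1)$. We may assume that this precision also holds $c$ and the coefficients of $P$.

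Now evaluate $P$ by Horner's rule, and divide successively by $c,Q_1(x),\dots,Q_j(x)$. Each operation adds two computed values, or multiplies or divides a computed value by a deterministic number. By induction and conditional unbiasedness, each computed value has its exact counterpart as mean.

(b) Let $Q_1$ be an irreducible factor of degree $D$, and let $a$ be a dyadic interior point of $B$. Take $v$ from Lemma 3, and $\varepsilon>0$ such that $a+tv\in B$ for $0\le t\le\varepsilon$. Let $h$ be a primitive integer polynomial proportional to $Q_1(a+tv)$. Then $h$ satisfies the hypotheses of Lemma 4, and $\varphi(t)=f(a+tv)$ has the form required in Lemma 2.

Put $N=2^{p-b}$. For large $p$ and $1\le m\le\varepsilon N$, the coordinates of $a+(m/N)v$ are multiples of $1/N$ of magnitude less than $2^b$. These points are therefore $p$-bit inputs in $B$. If an unbiased algorithm has precision $q$, then every $\varphi(m/N)$ belongs to $R_q$.

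Lemma 4 gives a prime $\ell\ge cN\ln N$ dividing some $H(m)$. For large $p$ it is odd and does not divide $c_0$. Lemma 2 then gives $2^q>cN\ln N$. ∎

For example, $1/(x+y)$ and Lagrange interpolation need only boundedly many guard bits on any box. The function $1/(1+x^2)$ and complex division fail this on every box, however small.

If the exponents of the inputs are unrestricted, linear factors such as $x+y$ are also excluded.

**Theorem 2.** *Let $p$ be large enough in terms of $f$, and consider all $x\in\mathcal F_p^r$ with $Q(x)\ne0$. If $Q$ is a monomial, a straight-line program in precision $p$ is unbiased for $f$ at all these inputs. Otherwise no finite SR algorithm is, whatever its precision.*

*Proof.* If $Q$ is a monomial, evaluate $P$ as above, then divide by the constant and by the variables of $Q$.

Otherwise, $Q$ contains two different powers of some variable, say $x_1$. By Gauss's lemma, $UP+VQ=G(x_2,\dots,x_r)\ne0$ for some polynomials $U,V,G$. Fix integers $x_2,\dots,x_r$ at which neither $G$ nor the coefficients of these two powers vanish. They belong to $\mathcal F_p$ for large $p$. Then
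$$Q(t,x_2,\dots,x_r)=t^jh(t),$$
where $h$ is nonconstant, $h(0)\ne0$, and $h$ is coprime to $P(t,x_2,\dots,x_r)$.

Fix $k_0>\operatorname{val}_2h(0)$. For $k\ge k_0$, we have $\operatorname{val}_2h(2^k)=\operatorname{val}_2h(0)$. By Lemma 2, it suffices to show that infinitely many primes divide these nonzero integers. This is a case of a theorem of Pólya [12], and we recall the short argument.

Suppose that their odd prime factors lie in a finite set $\Sigma$, and put
$$J=\prod_{\ell\in\Sigma}\ell^{\,1+\operatorname{val}_\ell h(2^{k_0})}.$$
Infinitely many $k\ge k_0$ satisfy $2^k\equiv2^{k_0}\pmod J$. For these $k$, the integers $h(2^k)$ and $h(2^{k_0})$ have the same valuation at every prime. This contradicts $|h(2^k)|\to\infty$. ∎

### D. Linear systems

Substitution solves triangular systems without bias in the precision of the data [3]. For general systems, the upper bound of Theorem 1 is sharp.

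**Theorem 3.** *Let $n\ge2$ and $f(A,b)=(A^{-1}b)_1$.*

*(a) For every $p\ge2$, there is a $p$-bit matrix $C$ with $\|C\|_1\|C^{-1}\|_1\le27$ such that every finite SR algorithm unbiased at $(C,e_1)$ has precision at least $np$.*

*(b) On every box $B$, $q_{f,B}(p)=np+O(1)$.*

*Proof.* Let $N\ge4$ be a power of two, and let $\ell$ be the largest prime below $N^n$. Write it in base $N$:
$$\ell=\sum_{j=1}^nc_jN^{n-j},\qquad0\le c_j<N.$$
Bertrand's postulate gives $\ell>N^n/2$, so $c_1\ge N/2$. Define
$$C=\begin{pmatrix}c_1/N&c_2/N&\cdots&c_n/N\\-1/N&1&&\\&\ddots&\ddots&\\&&-1/N&1\end{pmatrix}.$$
The equations $Cx=e_1$ read $x_j=x_{j-1}/N$ for $j\ge2$ and $x_1\sum_jc_jN^{-j}=1$. Hence
$$(C^{-1}e_1)_1=N^n/\ell.\tag{3}$$

(a) Take $N=2^p$. Lemma 1 and (3) give $2^q>\ell>2^{np-1}$, so $q\ge np$. We have $\|C\|_1\le9/4$. The upper triangular part of $C$ has an inverse of 1-norm at most 3, and the remaining part has 1-norm at most $1/4$. Thus $\|C^{-1}\|_1\le3/(1-\frac34)=12$.

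(b) The denominator of $f$ divides $\det A$, so Theorem 1(a) gives the upper bound.

For the lower bound, let $(A_0,b_0)$ be a dyadic interior point of $B$. Put $\Lambda=\operatorname{diag}(1,\kappa,\dots,\kappa)$, where $\kappa$ is a power of two. The entries of $\Lambda C\Lambda^{-1}-I$ are bounded in magnitude by
$$\max(1/\kappa,\ \kappa/N,\ 1-c_1/N),$$
and $c_1/N\to1$ by the prime number theorem. Set
$$A=A_0\Lambda C\Lambda^{-1},\qquad b_1=b_0+A_0e_1/N.$$
For a fixed large $\kappa$ and all large $N$, both $(A,b_0)$ and $(A,b_1)$ lie in $B$. Their entries are bounded multiples of $1/(\kappa'N)$, for a fixed power of two $\kappa'$. They are therefore $p$-bit inputs if $N=2^{p-s}$ with a suitable constant $s$.

By (3), $f(A,b_1)-f(A,b_0)=N^{n-1}/\ell$. If an algorithm of precision $q$ is unbiased at both inputs, this number belongs to $R_q$. Hence $2^q>\ell>2^{n(p-s)-1}$. ∎

**Remark 1.** An unbiased solver thus needs divisors or radicands about as long as the exact determinant. For example, no finite binary64 algorithm is unbiased on all well-conditioned $3\times3$ systems with binary32 data, since $72$ bits are required.

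**Remark 2.** These theorems decide whether the bias can vanish. They do not bound its size from below. Finiteness is also essential. An algorithm allowed unbounded runs can compute the bits of $\theta(f(x))$ one by one and compare them with fair coins.

## IV. Exact determinantal sampling

Determinantal point processes are a standard model of random subsets with repulsion [15]. Poulson [13] samples them by a modified LU factorization, and Launay, Galerne and Desolneux [14] give a related Cholesky method. Both are exact in exact arithmetic. We show that, under SR, the LU method can remain exact in floating-point arithmetic.

Three earlier ideas are close to ours. In pseudo-marginal Monte Carlo, unbiased noise leaves a stationary law unchanged [16]. Random modifications that preserve determinants on average have been used to sample spanning trees approximately [17]. Elimination errors have been treated as matrix martingales in [18] and, for Cholesky factorization under SR, in [19].

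### A. Probabilistic background

Let $K$ be a real $n\times n$ matrix, not necessarily symmetric. For $S\subseteq\{1,\dots,n\}$, let $I_{S^c}$ be the diagonal indicator matrix of the complement of $S$, and put
$$\mu_K(S)=(-1)^{|S^c|}\det(K-I_{S^c}).$$
This is the determinant whose $i$-th row comes from $K$ if $i\in S$, and from $I-K$ otherwise. It is affine in each row of $K$. By multilinearity,
$$\sum_S\mu_K(S)=1,\qquad\sum_{S\supseteq T}\mu_K(S)=\det K_{T,T}.$$
When $\mu_K\ge0$, it is the *determinantal point process* with kernel $K$.

The *gap* of $K$ is $\eta=\frac12-\|K-\frac12I\|_2$, and $K$ is *admissible* if $\eta>0$. A symmetric matrix has gap at least $\eta$ exactly when its spectrum lies in $[\eta,1-\eta]$.

For a matrix $W$ indexed by $\{k,\dots,n\}$, let $*$ denote the indices larger than $k$. For $s\in\{0,1\}$, define
$$\Phi_s(W)=W_{**}-\frac{W_{*k}W_{k*}}{w_{kk}-1+s}.$$
The empty matrix is admissible by convention, with $\mu(\emptyset)=1$. The identities (4) below are the usual conditioning formulas [13].

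**Lemma 5.** *If $W$ is admissible, then $\mu_W$ is a probability distribution, $0<w_{kk}<1$, and both $\Phi_0(W)$ and $\Phi_1(W)$ are admissible. Moreover, for $T\subseteq\{k+1,\dots,n\}$,*
$$\mu_W(T\cup\{k\})=w_{kk}\,\mu_{\Phi_1(W)}(T),\qquad\mu_W(T)=(1-w_{kk})\,\mu_{\Phi_0(W)}(T).\tag{4}$$

*Proof.* Let $Z=2W-I$, so that $\|Z\|_2<1$. In particular $0<w_{kk}<1$. Each value of $\mu_W$ equals $\det\big(\frac12(I+JZ)\big)$ for a diagonal sign matrix $J$, and is positive because $\|JZ\|_2<1$. The identities (4) are Schur's determinant formula.

Put $\sigma=2s-1$ and
$$Z'=2\Phi_s(W)-I=Z_{**}-\frac{Z_{*k}Z_{k*}}{z_{kk}+\sigma}.$$
Given a vector $y$, let $\xi=-Z_{k*}y/(z_{kk}+\sigma)$. Then $Z$ maps $(\xi,y)$ to $(-\sigma\xi,Z'y)$, so
$$\xi^2+\|Z'y\|_2^2\le\|Z\|_2^2\,(\xi^2+\|y\|_2^2).$$
Hence $\|Z'\|_2\le\|Z\|_2<1$. ∎

We also need a matrix form of the Azuma–Hoeffding inequality.

**Lemma 6.** *Let $(\xi_\nu)$ be a finite adapted real sequence, each term being attached to a fixed position $(i_\nu,j_\nu)$ of an $n\times n$ matrix. Suppose that, given the past, $\xi_\nu$ has mean zero and lies in a known interval of length $\omega_\nu$. If the sum of the $\omega_\nu^2$ over each row and over each column is always at most $v$, then for $y>0$,*
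$$\mathbb P\Big(\Big\|\sum_\nu\xi_\nu e_{i_\nu}e_{j_\nu}^\top\Big\|_2\ge y\Big)\le2n\,e^{-2y^2/v}.$$

*Proof.* We use Tropp's bound [20, Thm. 2.3]. Let $X_\nu$ be adapted and $V_\nu$ predictable symmetric matrices of order $m$, with $\log\mathbb E[e^{\lambda X_\nu}\mid\text{past}]\preceq g(\lambda)V_\nu$ for all $\lambda>0$, where $g\ge0$. If $\sum V_\nu\preceq vI$ always, then the largest eigenvalue of $\sum X_\nu$ is at least $y$ with probability at most $m\inf_\lambda e^{-\lambda y+g(\lambda)v}$.

Take $m=2n$ and $X_\nu=\xi_\nu H_\nu$, where $H_\nu=e_{i_\nu}e_{n+j_\nu}^\top+e_{n+j_\nu}e_{i_\nu}^\top$. The largest eigenvalue of $\sum X_\nu$ is the norm in the statement. Hoeffding's lemma, applied on each eigenspace of $H_\nu$, gives the hypothesis with $V_\nu=\omega_\nu^2H_\nu^2$ and $g(\lambda)=\lambda^2/8$. The matrix $\sum V_\nu$ is diagonal, and its entries are the row and column sums. Take $\lambda=4y/v$. ∎

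### B. The sampler and its martingale

**Model 1.** The following algorithm runs in precision $p$ and returns a set $\widehat S$. Its input $K$ may have arbitrary real entries.

```
W = fl(K), entry by entry;  S = {}
for k = 1..n
    clamp W[k,k] to [0,1]
    c = fl(W[k,k] - 1);  t = c + 1
    with probability t:  add k to S;  d = t
    otherwise:           d = c
    for i = k+1..n
        m[i] = fl(W[i,k] / d)
        for j = k+1..n
            W[i,j] = fl(W[i,j] - fl(m[i] * W[k,j]))
return S
```

This is the sampler of [13], with a clamp and with $t$ recomputed from $c$. It uses $\frac23n^3+O(n^2)$ operations. The two triangles are rounded and updated separately, even if $K$ is symmetric.

The addition $t=c+1$ is exact. Indeed, if $w_{kk}\ge\frac12$, then $c=w_{kk}-1$ exactly, and otherwise $c\in[-1,-\frac12]$. In both cases $t$ is a multiple of $2^{-p}$ in $[0,1]$, so the draw needs only $p$ fair bits. Each pivot $d$ is chosen with probability $|d|$, so it is never zero.

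Throughout this subsection and the next, we assume
$$\eta\ge8\sqrt n\,u.\tag{5}$$
Since $\eta\le\frac12$, this implies $u\le\frac1{16}$.

Let $W_k=(w_{ij})_{i,j\ge k}$ be the active matrix at the start of step $k$. Let $W_k'$ be the same matrix with $w_{kk}$ replaced by $t$. Put $s_k=1$ if $k$ is selected and $s_k=0$ otherwise.

We collect the rounding errors in $n\times n$ matrices. Let $\Delta_0=W_1-K$. For $k\ge1$, the only possibly nonzero entries of $\Delta_k$ are, for $i,j>k$,
$$(\Delta_k)_{kk}=t-w_{kk},\qquad(\Delta_k)_{ik}=m_id-w_{ik},\qquad(\Delta_k)_{ij}=(W_{k+1})_{ij}-(w_{ij}-m_iw_{kj}).$$
Identifying $\Delta_k$ with its trailing block, we have $W_{k+1}=\Phi_{s_k}(W_k+\Delta_k)$ exactly. A perturbation of this block passes unchanged through the earlier elimination steps. With $E_k=\Delta_0+\dots+\Delta_{k-1}$, induction therefore gives
$$W_k=\Phi_{s_{k-1}}\circ\dots\circ\Phi_{s_1}(K+E_k).\tag{6}$$

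Let $\tau$ be the first $k\in\{1,\dots,n\}$ with $\|E_k\|_2\ge\eta/2$, and let $\tau=n+1$ if there is none. Since $E_k$ is known before step $k$, $\tau$ is a stopping time.

For $k<\tau$, equation (6) and Lemma 5 show that $W_k$ is admissible, so the clamp does nothing. Passing to $W_k'$ changes one entry of $E_k$ in (6) by at most $u<\eta/2$. Hence $W_k'$ is also admissible.

The matrices $W_k$ do not form a martingale. We change variable from the matrix to the law that it encodes:
$$M_k(S)=\mathbf 1\{s_j=\mathbf 1_S(j)\text{ for all }j<k\}\;\mu_{W_k}(S\cap\{k,\dots,n\}).$$
When $W_k$ is admissible, this is the law that the output would have if all remaining arithmetic were exact. In particular, $M_{n+1}(S)=\mathbf 1\{\widehat S=S\}$.

**Theorem 4.** *Under (5), for every $S$, the sequence $M_{\min(k,\tau)}(S)$, $1\le k\le n+1$, is a martingale with mean $\mu_K(S)$.*

*Proof.* Since $\mu_W(T)$ is affine in each row of $W$, a random matrix with independent rows satisfies
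$$\mathbb E\,\mu_W(T)=\mu_{\mathbb EW}(T).\tag{7}$$
Applied to $W_1$, this gives $\mathbb EM_1(S)=\mu_K(S)$.

Now condition on the history before a step $k<\tau$. If the earlier decisions disagree with $S$, then $M_k(S)=M_{k+1}(S)=0$. Otherwise, put $S_k=S\cap\{k,\dots,n\}$. We average over the three sources of randomness in step $k$, starting with the last.

*The update.* Given $t$ and $s_k$, different rows of $W_{k+1}$ use different roundings, and the pivot row is fixed. These rows are therefore independent. The entry $(i,j)$ has mean $w_{ij}-w_{ik}w_{kj}/d$. By (7), the conditional mean of $M_{k+1}(S)$ is
$$\mathbf 1\{s_k=\mathbf 1_S(k)\}\;\mu_{\Phi_{s_k}(W_k')}(S_{k+1}).$$

*The decision.* We have $s_k=1$ with probability $t$, which is the first diagonal entry of $W_k'$. By (4), averaging over $s_k$ gives $\mu_{W_k'}(S_k)$.

*The rounding of $t$.* The last expression is affine in $t$, and $t$ has mean $w_{kk}$. Its average is $\mu_{W_k}(S_k)=M_k(S)$. ∎

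### C. Total variation bound

It remains to show that the martingale is rarely stopped. Before $\tau$, each rounding adds a conditionally centred variable to one entry of some $\Delta_k$. This variable lies in an interval containing 0, whose length $\omega$ is known before the rounding.

**Lemma 7.** *Let $0\le k\le n-1$ and $k<\tau$. For the roundings that form $\Delta_k$, the sum of $\omega^2$ over each row and each column is at most $3u^2$. Moreover, $\|\Delta_k\|_2\le3\sqrt n\,u$.*

*Proof.* For $k=0$, we have $\omega\le u|K_{ij}|$ and $\|K\|_2\le1$. Both claims follow.

Let $k\ge1$, so that $n\ge2$. Put $V=\Phi_{s_k}(W_k')$ and $R=(W_k)_{**}-V$, so that $R_{ij}=w_{ik}w_{kj}/d$. Both $V$ and $(W_k)_{**}$ are within $\frac12$ of $\frac12I$ in spectral norm, and $R$ has rank at most one. Using also the admissibility of $W_k$, we obtain
$$\|V\|_2\le1,\qquad\|R\|_F=\|R\|_2\le1,\qquad\sum_{i>k}w_{ik}^2\le\tfrac14.$$
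These bounds do not depend on the size of the pivot. With $\gamma_2=(1+u)^2-1$, the interval lengths are bounded as follows.

| Rounding | Entry of $\Delta_k$ | Bound on $\omega$ |
|---|---|---|
| $c$ | $(k,k)$ | $u$ |
| multiplier | $(i,k)$ | $u\lvert w_{ik}\rvert$ |
| product | $(i,j)$ | $u(1+u)\lvert R_{ij}\rvert$ |
| subtraction | $(i,j)$ | $u(\lvert V_{ij}\rvert+\gamma_2\lvert R_{ij}\rvert)$ |

In row or column $k$, the sum of squares is at most $\frac54u^2$. In any later row or column, it is at most
$$u^2\big(\tfrac14+(1+u)^2+(1+u)^4\big)\le3u^2,$$
because $u\le\frac1{16}$. Finally, the triangle inequality for the Frobenius norm gives
$$\|\Delta_k\|_F\le u\big(\tfrac{\sqrt5}2+(1+u)+\sqrt n+\gamma_2\big)\le u(2.4+\sqrt n)\le3\sqrt n\,u.\qquad∎$$

We can now state the main result of this section. We write
$$d_{\rm TV}(\widehat S,\mu_K)=\max_{\mathcal A}\big(\mathbb P(\widehat S\in\mathcal A)-\mu_K(\mathcal A)\big),$$
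where $\mathcal A$ runs over all families of subsets.

**Theorem 5.** *Let $K$ be a real $n\times n$ matrix with gap $\eta\ge8\sqrt n\,u$. Under SR-nearness, the output of Model 1 satisfies*
$$d_{\rm TV}(\widehat S,\mu_K)\le2n\exp\Big(-\frac{\eta^2}{6nu^2}\Big).\tag{8}$$
*If $\eta\ge8n^{3/2}u$, then $\widehat S$ has exactly the law $\mu_K$.*

*Proof.* Put $E_0=0$. If $\tau\le n$, Lemma 7 gives
$$\|E_\tau\|_2\le\|E_{\tau-1}\|_2+\|\Delta_{\tau-1}\|_2<\eta/2+3\sqrt n\,u<\eta.$$
By (6) and Lemma 5, $W_\tau$ is still admissible, so $M_\tau\ge0$. Theorem 4 now gives, for every $S$,
$$\mu_K(S)=\mathbb EM_\tau(S)\ge\mathbb P(\widehat S=S,\ \tau=n+1).$$
Summing over $S\in\mathcal A$, we obtain
$$d_{\rm TV}(\widehat S,\mu_K)\le\mathbb P(\tau\le n).$$

Apply Lemma 6 to the roundings that form $\Delta_0,\dots,\Delta_{n-1}$, replacing by zero those of the steps $k\ge\tau$. By Lemma 7, we may take $v=3nu^2$. On the event $\tau\le n$, their sum is $E_\tau$, whose norm is at least $y=\eta/2$. This proves (8).

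If $\eta\ge8n^{3/2}u$, then $\tau\le n$ would imply $\|E_\tau\|_2\le3n^{3/2}u<\eta/2$, a contradiction. Hence the distance is zero. ∎

**Remark 3.** By (8), an error at most $\lambda\le\frac12$ is reached with
$$p=\log_2\frac1\eta+\frac12\log_2n+\frac12\log_2\ln\frac{2n}\lambda+O(1)$$
bits. Take binary32 precision and $\eta=10^{-3}$. The law is exact for $n\le100$, and for $n=10^4$ the bound (8) is below $10^{-500}$. These figures are evaluations of the theorem, and they assume exact rounding probabilities.

**Remark 4.** The probability of selecting 3, given that 1 and 2 were selected, is
$$\frac{\det K_{1:3,1:3}}{K_{11}K_{22}-K_{12}K_{21}}.$$
Its denominator is an irreducible quadratic. By Theorem 1, no finite SR algorithm with boundedly many guard bits computes it without bias on any box. This does not conflict with Theorem 5. The earlier decisions weight each rounding history by the product of the absolute values of its pivots, and this weight cancels the divisions.

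**Remark 5.** Exactness can fail without a gap. Let $K=ww^\top$ with $w=(\frac35,\frac45)^\top$, so that $\mu_K(\{1,2\})=0$. With positive probability, the point 1 is selected, the diagonal entries and both values of $c$ are rounded up, and all other quantities are rounded down. The second value of $t$ is then positive. Hence $\mathbb P(\widehat S=\{1,2\})>0$ in every precision.

### D. Comparison with the other rounding modes

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. For every $p\ge2$ and every even $n$, there is a symmetric $p$-bit kernel $K$ with gap at least $\frac38$ for which Model 1, run with round to nearest or with SR-up-or-down, satisfies*
$$d_{\rm TV}(\widehat S,\mu_K)\ge c\min(1,\sqrt n\,u).$$

*Proof.* Choose a power of two $a$ such that $\delta=2a^2\in\{u/32,u/16\}$. Let $K$ be block diagonal, with $m=n/2$ blocks
$$\begin{pmatrix}1/2&a\\a&1/2\end{pmatrix}.$$
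Its gap is $\frac12-a\ge\frac38$. The blocks are sampled independently.

In each block, the first point is selected with probability $\frac12$. The second diagonal entry then becomes $\mathrm{fl}(\frac12-\delta)$ if it was selected, and $\mathrm{fl}(\frac12+\delta)$ otherwise. The neighbours of $\frac12$ in $\mathcal F_p$ are $\frac12-\frac u4$ and $\frac12+\frac u2$. Let $\alpha$ be the probability that the block contains exactly one selected point.

- In exact arithmetic, $\alpha=\frac12+\delta$.
- With round to nearest, both values are rounded to $\frac12$, so $\alpha=\frac12$.
- With SR-up-or-down, the second value of $t$ has mean $\frac12-\frac u8$ or $\frac12+\frac u4$, respectively. Thus $\alpha=\frac12+\frac{3u}{16}$.

The number of such blocks has law $\operatorname{Bin}(m,\alpha)$. For both modes, the computed and exact parameters lie in $[\frac12,\frac34]$ and differ by at least $u/32$.

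Let $\alpha_0$ be the smaller parameter, and let $j$ be the integer part of $(m-1)\alpha_0$. The function $\alpha\mapsto\mathbb P(\operatorname{Bin}(m,\alpha)>j)$ is increasing, with derivative $m\,\mathbb P(\operatorname{Bin}(m-1,\alpha)=j)$. By Stirling's formula, this derivative is at least an absolute constant times $\sqrt m$ for $\alpha_0\le\alpha\le\min(\frac34,\alpha_0+m^{-1/2})$. Integrating between the two parameters gives the claim. ∎

## V. Conclusion

For finite algorithms and rational functions, exactness in expectation is decided by the denominator. Linear factors can be handled on a box with boundedly many guard bits, and irreducible factors of higher degree cannot. In particular, no reformulation makes a finite linear solver unbiased in the precision of its data.

Exactness in law is possible beyond this limit. For kernels with a sufficient gap, the determinantal sampler divides by computed pivots at every step and still has exactly the right distribution. As for Horner's rule in [1], the proof rests on a martingale that appears after a change of variable.

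Two questions remain open. We do not know whether $q_{f,B}(p)=(D+o(1))p$ whenever $D\ge2$, which is a question about large prime factors of polynomial values. We also do not know how much of Theorem 5 survives when SR uses only a limited number of random bits.
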